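\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\G{\mathcal{G}}
\newcommand\CC{\mathcal{C}}
\newcommand\NN{\mathcal{N}}
\newcommand\eps{\varepsilon}
\newcommand\av[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[Liquidation in Random Limit Order Books]{Liquidation in Random Limit Order Books of Power-Law Type: Fluid Quotes Lose a Bounded Number of Lots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A risk-neutral investor sells $n$ lots of one asset through limit orders, and controls the fill intensity by her spread. The order book is observed, and its level and shape may follow any predictable process. We assume bounded liquidity, and a revenue curve whose relative curvature is Lipschitz in log-intensity and lies between those of two power-law books with exponents $1<\alpha_1\le\alpha_2$. We show that quoting the spreads of the continuous selling (fluid) limit costs a bounded number of lots relative to the optimal strategy. The bound does not depend on $n$, on the horizon, or on the dynamics of the book. We also find the sharp worst-case exponent for the convergence of the spreads. With $K=\alpha_2/\alpha_1$, the relative error is $O(\log n/n)$ for $K<9$. For $K>9$ the exponent drops from $1$ to $(\sqrt K+1)/(2\sqrt K-2)$, and a market with a single regime switch attains it. The main tool is a H\"older estimate for the second derivative of the fluid value, which we obtain from Burkholder's function for martingale transforms.
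\end{abstract}

\maketitle

\section{Introduction}
An investor who sells through limit orders chooses her prices but not her execution times. Bayraktar and Ludkovski \cite{BL}, building on \cite{AS}, describe her fills by a point process whose intensity $\Lambda(s)$ depends on the spread $s$. They solve the liquidation problem for power-law and exponential books, and prove that values and spreads converge to those of a fluid problem as the lot size vanishes; see also \cite{GL}. Their numerical example indicates that the fluid spreads perform very well in the discrete market. They also introduce random liquidity and a second exchange, in each case with one common power-law exponent.

This leaves a basic question. Suppose that the depth and the shape of the book move at random. Can the investor solve the fluid problem, which ignores fill risk, and simply quote its spreads?

In revenue management the same control problem goes back to \cite{GvR}, and this strategy is called re-solving. For stationary, independent demand, Jasin \cite{Jasin} bounded its loss by $O(\log n)$. Wang and Wang \cite{WW} improved this to $O(1)$ against the optimal policy, for smooth and strongly concave revenue and away from a degenerate inventory level. Kong and Murthy \cite{KM} computed the corresponding loss for i.i.d.\ heavy-tailed rewards. For correlated demand, the guarantees known to us are constant factors \cite{CF,Jiang}, or relative losses of order $n^{-1/2}$ up to logarithms \cite{LRT}, in related models with other demand curves. The stationary arguments rely on an explicit fluid value that is as smooth as the revenue curve. In a random market there is no such formula, and we will see that smoothness is in fact lost.

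We answer the question for books of power-law type, as defined in Assumption~\ref{ass} below. Roughly, their local exponent stays in an interval $[\alpha_1,\alpha_2]\subset(1,\infty)$. No Markov property, stationarity or mixing is required. Put
\[
K:=\frac{\alpha_2}{\alpha_1},\qquad \gamma_K:=\frac{\sqrt K+1}{2(\sqrt K-1)}\quad(K>1).
\]
We prove three results, uniformly over all such markets.
\begin{enumerate}
\item The fluid spreads earn at least a fraction $1-C/n$ of the optimal value. With $n$ lots they earn at least as much as the optimal strategy does with $n-C$ lots.
\item The optimal and fluid spreads differ by a relative error $O(\log n/n)$ if $K<9$. If $K>9$, the worst-case error is $n^{-\gamma_K+o(1)}$.
\item The discrete value lies between the fluid values at two explicit inventories, of the form $n-\frac{\log n}{2\alpha_i}+O(1)$, $i=1,2$. For a single exponent this is an identity.
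\end{enumerate}
The loss is quadratic in the error of the spread, so the first result rests on the fact that $\gamma_K>1/2$ for every $K$.

We now set up the model. Let $T\in(0,\infty]$, and let $(\mathcal E_t)_{t<T}$ be a filtration satisfying the usual conditions, with $\mathcal E_0$ trivial. It describes the market, is observed by the investor, and is not affected by her orders. As in \cite{BL}, the discounted bid price is a martingale and drops out of the objective, and lots left at $T$ earn no spread. If $\Lambda_t$ is the depth function at time $t$ and $r\ge0$ is the discount rate, fills at intensity $q$ bring revenue at the rate
\[
R_t(q)=e^{-rt}q\,\Lambda_t^{-1}(q).
\]
With several exchanges, $R_t(q)$ is the largest total rate available at total intensity $q$. We take $R$ as the primitive.

\begin{assume}\label{ass}
The process $R(q)$ is predictable for each $q$. For every $(t,\omega)$, the function $R_t$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $R_t(0)=0$ and $R_t'>0$. There are constants $1<\alpha_1\le\alpha_2<\infty$ and $L$ such that the curvature $b_t(q):=-qR_t''(q)/R_t'(q)$ satisfies
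\[
1/\alpha_2\le b_t(q)\le1/\alpha_1,\qquad |b_t(q)-b_t(q')|\le L\,|\log(q/q')|.
\]
Finally, $Q_t:=(R_t')^{-1}$ satisfies $Q_t(1)\le\rho(t)$ for a deterministic $\rho\in L^1(0,T)$.
\end{assume}

This assumption is in force throughout. Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\alpha_1,\alpha_2,L$ and on the exponent $\beta$ of Theorem~\ref{thm:reg}. They do not depend on $T$, $\rho$ or the filtration.

\begin{rem}
For one exchange, $b=\bigl(2-\Lambda\Lambda''/(\Lambda')^2\bigr)/(-s\Lambda'/\Lambda-1)$. The numerator is the quantity whose positivity is assumed in \cite[Section 5.3]{BL}. A power law with exponent $\alpha$ has $b\equiv1/\alpha$. If $r>0$ or $T<\infty$, the assumption therefore covers $\Lambda_t(s)=\lambda_ts^{-\alpha_t}$ for any predictable $\alpha_t\in[\alpha_1,\alpha_2]$ and any bounded predictable $\lambda_t>0$. It also covers any finite number of such exchanges with different exponents and a common lot size. In that case the functions $Q$ add, and one may take $L=(\alpha_2-\alpha_1)^2$. Exponential books are not covered.
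\end{rem}

Fills are generated by an independent Poisson random measure $\Pi$ on $[0,T)\times(0,\infty)$ with unit intensity. A strategy is a process $q\ge0$, predictable for the joint filtration. Its fills are counted by $N_t=\Pi\{(u,z):u\le t,\ z\le q_u\}$. It is admissible for $n$ lots if the inventory $X=n-N$ stays nonnegative. We define
\[
J(q):=\E\int_0^TR_t(q_t)\,dt,\qquad V(n):=\sup_{q\text{ admissible}}J(q).
\]
The fluid problem keeps the random market and removes only the fill risk:
\[
v(x):=\sup\Bigl\{J(q): q\ge0\text{ is $(\mathcal E_t)$-predictable},\ \int_0^Tq_t\,dt\le x\text{ a.s.}\Bigr\}.
\]
Let $V_t(n)$ and $v_t(x)$ be the values, conditional on $\mathcal E_t$, of the problems started at time $t$. Their marginal values are
\[
P_t(n):=V_t(n)-V_t(n-1),\qquad p_t(x):=v_t'(x).
\]
The Hamiltonian $H_t(z):=\sup_q\{R_t(q)-zq\}$ is attained at $q=Q_t(z)$, and
\begin{equation}\label{eq:basic}
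\alpha_1\le-\frac{zQ_t'(z)}{Q_t(z)}\le\alpha_2,\qquad H_t(z)=\int_z^\infty Q_t\asymp zQ_t(z).
\end{equation}
The spread at intensity $q$ is $e^{rt}R_t(q)/q$, averaged over the exchanges if there are several. We write $s_t^*(k)$ and $s^{(0)}_t(k)$ for its values at $q=Q_t(P_t(k))$ and $q=Q_t(p_t(k))$. The \emph{fluid strategy} uses $q_t=Q_t(p_{t-}(X_{t-}))$ until the inventory is exhausted. Its expected revenue from $n$ lots is denoted by $J^{(0)}(n)$.

Section~\ref{sec:dp} collects the dynamic programming facts that we need. Section~\ref{sec:fluid} contains the regularity estimate for the fluid limit, Theorem~\ref{thm:reg}. Section~\ref{sec:power} compares the two values. Our main results, Theorems~\ref{thm:spread} and \ref{thm:loss}, are proved in Section~\ref{sec:spread}. Section~\ref{sec:sharp} shows that the exponent $\gamma_K$ is attained, and Section~\ref{sec:disc} discusses what remains open.

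\section{Dynamic Programming}\label{sec:dp}
Write $\E_t=\E[\,\cdot\mid\mathcal E_t]$. For a progressive process $f$ with $\E\int_0^T|f_u|\,du<\infty$, let $\G f$ be the right-continuous version of $\E_t\int_t^Tf_u\,du$. We often omit the time index. The arguments in this section are standard.

\begin{lemma}\label{lem:tools}
\textup{(i)} Let $Y=a+\G f$ with a constant $a\le0$. If $f\le0$ a.e.\ on $\{Y>0\}$, then $Y\le0$.

\textup{(ii)} Let $Y(k)=\G f(k)$, $1\le k\le n$, be bounded, and let $Y(0)=0$. For every strategy admissible for $n$ lots,
\[
Y_0(n)=\E\int_0^T1_{\{X_t>0\}}\Bigl\{f_t(X_t)+q_t\bigl[Y_t(X_t)-Y_t(X_t-1)\bigr]\Bigr\}dt.
\]
\end{lemma}

\begin{proof}
(i) Set $Y_T=a$ and $\tau=\inf\{u\ge t:Y_u\le0\}\wedge T$. Then $Y_t=\E_t[Y_\tau+\int_t^\tau f_u\,du]\le0$.

(ii) By independence, $Y(k)+\int_0^\cdot f(k)$ is a uniformly integrable martingale for the joint filtration, and it has no jumps in common with $N$. Apply the product rule to $\sum_k1_{\{X_t=k\}}Y_t(k)$ and compensate $N$, noting that $\E\int_0^Tq_t\,dt\le n$. Finally let $t\uparrow T$, so that $Y_t(k)\to0$ in $L^1$.
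\end{proof}

\begin{lemma}\label{lem:dp}
The processes $P(k)$ are bounded, positive on $[0,T)$, and nonincreasing in $k$. With the convention $H(P(0))=0$,
\begin{equation}\label{eq:dp}
V(k)=\G H(P(k)),\qquad P(k)=\G\bigl[H(P(k))-H(P(k-1))\bigr].
\end{equation}
For every admissible strategy,
\begin{equation}\label{eq:regret}
V(n)-J(q)=\E\int_0^T1_{\{X_t>0\}}\bigl\{H_t(P_t(X_t))+q_tP_t(X_t)-R_t(q_t)\bigr\}dt.
\end{equation}
In particular, the spreads $s^*$ are optimal.
\end{lemma}

\begin{proof}
We construct a solution of \eqref{eq:dp} and then verify that it is the value. For $0<\eps\le1$, the function $H^\eps_t(z)=H_t(z\vee\eps)$ and its Lipschitz constant are bounded by an $\eps$-dependent multiple of $\rho(t)$. Picard iteration gives, successively in $k$, bounded solutions of
\[
P^\eps(k)=\eps+\G\bigl[H^\eps(P^\eps(k))-H^\eps(P^\eps(k-1))\bigr],
\]
where the last term is absent for $k=1$. Lemma~\ref{lem:tools}(i), applied to $\eps-P^\eps(k)$, shows that $P^\eps(k)\ge\eps$. So $H^\eps$ may be replaced by $H$. Since $H$ is decreasing, the same lemma and induction on $k$ give $P^\eps(k)\le P^\eps(k-1)$, and $P^\eps(k)\le P^{\eps'}(k)$ for $\eps<\eps'$.

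Let $\eps\downarrow0$ in the identity $\sum_{j\le k}P^\eps(j)=k\eps+\G H(P^\eps(k))$. Monotone convergence gives a bounded solution of \eqref{eq:dp}. As $H(0+)=\infty$, we have $P(k)>0$ a.e. Moreover $P(k)$ is a nonnegative supermartingale, so neither it nor its left limit vanishes before $T$.

Lemma~\ref{lem:tools}(ii) now gives \eqref{eq:regret} for this solution. The integrand is nonnegative, and it vanishes for the locally integrable intensity $q_t=Q_t(P_{t-}(X_{t-}))$. Hence the solution is the value at time $0$. The same argument applies conditionally on $\mathcal E_t$.
\end{proof}

\section{Continuous Selling Limit}\label{sec:fluid}
For $x\in\{\Delta,2\Delta,\dots\}$, let $V^\Delta_t(x)$ be the value when fills have size $\Delta$ and intensity $q/\Delta$. This is the unit-lot problem for the book $q\mapsto R(\Delta q)$. By Lemma~\ref{lem:dp}, $V^\Delta$ is concave in $x$ and
\begin{equation}\label{eq:dpDelta}
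V^\Delta(x)=\G H(P^\Delta(x)),\qquad P^\Delta(x):=\frac{V^\Delta(x)-V^\Delta(x-\Delta)}{\Delta}.
\end{equation}

\begin{lemma}\label{lem:conv}
For $0<x'<x$,
\[
\PP\bigl(\mathrm{Poisson}(x'/\Delta)<x/\Delta\bigr)\,v_t(x')\le V_t^\Delta(x)\le v_t(x).
\]
\end{lemma}

\begin{proof}
We argue as in \cite{GvR}, conditionally on the market. Averaging an admissible strategy over $\Pi$ gives a fluid strategy with total at most $x$. By Jensen's inequality its revenue is no smaller. Conversely, follow a fluid strategy with total at most $x'$ until the inventory runs out. Given the market, the probability that it never runs out is at least the stated one.
\end{proof}

The function $v_t$ is concave, so $v_t(x')\ge(x'/x)v_t(x)$. Hence $V^\Delta_t(x)/v_t(x)\to1$ as $\Delta\to0$, uniformly in $(t,\omega)$. We may thus take $v$ to be right-continuous in $t$, and positive for $t<T$.

Let $\CC$ be the set of $C^1$ functions $f:(0,\infty)\to(0,\infty)$ such that
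\[
b_f(x):=-xf'(x)/f(x)\in[1/\alpha_2,1/\alpha_1]\qquad\text{for all }x>0.
\]

\begin{thm}\label{thm:reg}
Let $\beta\in(0,1]$ satisfy $\beta(\sqrt K-1)<2$. Almost surely, for all $t<T$, we have $p_t\in\CC$, and for $x>0$ and $|\xi|\le1/2$,
\begin{align}
\bigl|p_t(x+x\xi)-p_t(x)-x\xi\,p_t'(x)\bigr|&\le C\,p_t(x)\,|\xi|^{1+\beta},\label{eq:taylor}\\
\bigl|p_t'(x+x\xi)-p_t'(x)\bigr|&\le C\,|p_t'(x)|\,|\xi|^{\beta}.\label{eq:holder}
\end{align}
\end{thm}

\begin{rem}
Kramkov and S\^{\i}rbu \cite{KS} showed, for utility maximization, that two-sided bounds on relative curvature pass to the value function. The statement $p_t\in\CC$ is the analogue of their result, and the new point is the uniform H\"older bound. The function $u$ below is Burkholder's \cite{Burk}, in rotated coordinates. The limiting exponent $2+2/(\sqrt K-1)$ is also the critical integrability exponent for gradients of planar elliptic equations with ellipticity ratio $K$ \cite{Astala,LN}.
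\end{rem}

\begin{proof}
In discrete time, the fluid value is built by two alternating operations: averaging over news, and splitting inventory between the present and the future. We find an inequality that both operations preserve exactly.

\emph{Step 1: a separately concave function.} For $y,z>0$ let
\[
u(y,z)=(y\vee z)^{1+\beta}\bigl[(2+\beta)(y\wedge z)-\beta(y\vee z)\bigr].
\]
Fix $z$. For $y\le z$ the function is linear in $y$. For $y\ge z$,
\[
u_{yy}=\beta(1+\beta)(2+\beta)y^{\beta-1}(z-y)\le0.
\]
Both one-sided derivatives at $y=z$ equal $(2+\beta)z^{1+\beta}$. So $u$ is concave in $y$, and by symmetry also in $z$.

Put $U(\xi,\pi)=u(|\xi|,\sqrt{\alpha_1\alpha_2}\,|\pi|)$. If $\pi/\xi\in[1/\alpha_2,1/\alpha_1]$, the ratio of the two arguments of $u$ lies in $[K^{-1/2},K^{1/2}]$. The condition on $\beta$ says that $(2+\beta)K^{-1/2}>\beta$. Hence there is a compact interval $I\subset(0,\infty)$, containing $[1/\alpha_2,1/\alpha_1]$ in its interior, such that
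\begin{equation}\label{eq:Upos}
U(\xi,\pi)\asymp|\xi|^{2+\beta}\qquad\text{whenever }\pi/\xi\in I.
\end{equation}

\emph{Step 2: an invariant class.} Given $f\in\CC$, $x>0$ and $\xi>-1$, write
\[
\pi=1-f(x+x\xi)/f(x),\qquad b=b_f(x).
\]
The number $1-\pi$ lies between $(1+\xi)^{-1/\alpha_1}$ and $(1+\xi)^{-1/\alpha_2}$. So there is $\eta\in(0,1/3]$, the same for all $f$ and $x$, such that $\pi/\xi\in I$ for $0<|\xi|\le\eta$. Choose $\eta_0\in(0,\eta)$ with $|(1+\xi)^K-1|\le\eta$ for $|\xi|\le\eta_0$. Let $\CC_A$ consist of those $f\in\CC$ for which
\begin{equation}\label{eq:inv}
\zeta\,|\pi-b\xi|\le A\bigl\{U(\xi,\pi)+U(\zeta,\zeta b)\bigr\}\qquad\text{for all }x,\zeta>0,\ 0<|\xi|\le\eta.
\end{equation}
By \eqref{eq:Upos}, the right side is at least $cA\zeta|\xi|^{1+\beta}$. Every $f\in\CC$ satisfies $|\pi-b\xi|\le C|\xi|$. For $f=R_t'$, the Lipschitz condition in Assumption~\ref{ass} gives $|\pi-b\xi|\le C\xi^2$. We can therefore fix $A$ so large that $R_t'\in\CC_A$, and that the inequality in \eqref{eq:inv} holds for every $f\in\CC$ when $\eta_0\le|\xi|\le\eta$.

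The class $\CC_A$ is invariant under rescaling of either axis. It is also closed under the following two operations.

\emph{Mixtures.} Let $f=\int f_\omega\,\mu(d\omega)$ be finite and positive, with $f_\omega\in\CC_A$. Under the probability $f_\omega(x)\mu(d\omega)/f(x)$, the numbers $\pi$ and $b$ are the means of $\pi_\omega$ and $b_\omega$. All the $\pi_\omega$ have the sign of $\xi$. For fixed $\xi$ and $\zeta$, the left side of \eqref{eq:inv} is convex in $(\pi,b)$ and the right side is concave. Jensen's inequality gives $f\in\CC_A$.

\emph{Horizontal sums.} Let $f_1,f_2\in\CC_A$, and define $f$ through the inverse functions by $f^{-1}=f_1^{-1}+f_2^{-1}$. Define $x_i$ and $\xi_i$ by
\[
f_i(x_i)=f(x),\qquad f_i(x_i+x_i\xi_i)=f(x+x\xi).
\]
The three functions then share the same $\pi$. With $w_i=x_i/x$ and $b_i=b_{f_i}(x_i)$,
\[
\sum w_i=1,\qquad \xi=\sum w_i\xi_i,\qquad 1/b=\sum w_i/b_i.
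\]
In particular $f\in\CC$, and it suffices to check \eqref{eq:inv} for $|\xi|\le\eta_0$. The ratio $\log(1+\xi_i)/\log(1+\xi)$ lies in $[1/K,K]$. So $\xi_i$ has the sign of $\xi$, and $|\xi_i|\le\eta$. Put $\zeta_i=\zeta b/b_i$. Then $\sum w_i\zeta_i=\zeta$ and $\zeta_ib_i=\zeta b$, and hence
\begin{align*}
\zeta|\pi-b\xi|=\Bigl|\sum w_i\zeta_i(\pi-b_i\xi_i)\Bigr|
&\le A\sum w_i\bigl\{U(\xi_i,\pi)+U(\zeta_i,\zeta b)\bigr\}\\
&\le A\bigl\{U(\xi,\pi)+U(\zeta,\zeta b)\bigr\},
\end{align*}
by concavity in the first argument.

\emph{Step 3: passage to continuous time.} Fix $t$ and a grid $t_j=t+jh$, $0\le j\le\ell$, with $t_\ell<T$. Restrict the fluid problem to rates that are constant on each $(t_j,t_{j+1}]$ and vanish after $t_\ell$. Let $\Phi_j(z)=\E_{t_j}\int_{t_j}^{t_{j+1}}R_u(z/h)\,du$. The restricted values satisfy $\hat v_{\ell-1}=\Phi_{\ell-1}$ and
\[
\hat v_j(x)=\max_{0\le z\le x}\bigl\{\Phi_j(z)+\E_{t_j}\hat v_{j+1}(x-z)\bigr\}.
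\]
A conditional expectation is a mixture with respect to a regular conditional law, so $\Phi_j'\in\CC_A$. Functions in $\CC$ tend to infinity at $0$. So, by backward induction, each maximum is interior and $\hat v_j'$ is the horizontal sum of $\Phi_j'$ and $\E_{t_j}\hat v_{j+1}'$. Thus $\hat v_0'\in\CC_A$.

Taking $\zeta=|\xi|$ in \eqref{eq:inv} gives \eqref{eq:taylor} for $\hat v_0'$ when $|\xi|\le\eta$. For $\eta<|\xi|\le1/2$, both \eqref{eq:taylor} and \eqref{eq:holder} hold for every function in $\CC$. To obtain \eqref{eq:holder} for $|\xi|\le\eta$, add the expansions \eqref{eq:taylor} from $x$ to $x+x\xi$ and from $x+x\xi$ to $x$.

Along nested grids with $h\to0$ and $t_\ell\uparrow T$, we have $\hat v_0\uparrow v_t$. Indeed, given a fluid strategy, sell in each cell what it sold in the preceding cell. These strategies are feasible and converge in $L^1(du\otimes d\PP)$, so Fatou's lemma applies along a subsequence. Since $x\hat v_0'(x)\asymp\hat v_0(x)$, the Arzel\`a--Ascoli theorem shows that the convergence holds in $C^2_{\rm loc}$. This proves the theorem for each fixed $t$. Right-continuity and the same compactness argument give it for all $t$ simultaneously.
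\end{proof}

\begin{prop}\label{prop:hjb}
We have $P^\Delta(x)\asymp p(x)$ for all $\Delta>0$ and $x\in\{\Delta,2\Delta,\dots\}$. Moreover, for every $x>0$,
\begin{equation}\label{eq:hjb}
v(x)=\G H(p(x)),\qquad p(x)=\G g(x),\qquad g(x):=Q(p(x))\,|p'(x)|.
\end{equation}
\end{prop}

\begin{proof}
Let $\theta_1=1-1/\alpha_1$. Since $p\in\CC$, we have $xp(x)\le v(x)\le xp(x)/\theta_1$ and $v(Mx)\ge M^{\theta_1}v(x)$ for $M\ge1$. By concavity, $P^\Delta(x)\le V^\Delta(x)/x\le p(x)/\theta_1$. Lemma~\ref{lem:conv} and Markov's inequality give an integer $M=M(\alpha_1)$ with $V^\Delta(Mx)\ge\frac12v(Mx/2)\ge2v(x)$. Therefore
\[
P^\Delta(x)\ge\frac{V^\Delta(Mx)-V^\Delta(x)}{(M-1)x}\ge\frac{p(x)}{M}.
\]

Take $\Delta=2^{-j}x$ and let $j\to\infty$. The concave functions $V^\Delta$ converge to the differentiable function $v$, so $P^\Delta(x)\to p(x)$. By the bounds just proved and \eqref{eq:basic}, $H(P^\Delta(x))$ is dominated by a multiple of its value for $\Delta=x$, which is integrable. So \eqref{eq:dpDelta} passes to the limit. Finally, $\partial_xH(p(x))=g(x)$, and $g(x')\le CH(p(x))/x$ for $x/2\le x'\le2x$. We may thus differentiate in $x$.
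\end{proof}

In particular $p(k)$ is a bounded positive supermartingale, so the fluid strategy is well defined.

\section{Comparison with Power-Law Limit Order Books}\label{sec:power}
For $\alpha>1$, define an increasing sequence $y_n=y_n(\alpha)$ by
\begin{equation}\label{eq:yn}
y_0=0,\qquad\int_{y_{n-1}}^{y_n}(y_n/y)^{1/\alpha}\,dy=1.
\end{equation}
Its increments lie in $[1-1/\alpha,1]$. Expanding the integrand shows that they equal $1-1/(2\alpha y_n)+O(y_n^{-2})$. Summing gives
\[
y_n(\alpha)=n-\frac{\log n}{2\alpha}+O(1).
\]

\begin{thm}\label{thm:value}
For all $n\ge1$ and $t<T$,
\[
v_t\bigl(y_n(\alpha_1)\bigr)\le V_t(n)\le v_t\bigl(y_n(\alpha_2)\bigr).
\]
If $\alpha_1=\alpha_2$, then $V_t(n)=v_t(y_n)$ and $P_t(n)=p_t(y_n)$.
\end{thm}

\begin{rem}
Up to normalization, \eqref{eq:yn} is the recursion found for deterministic power-law books in \cite{MV} and \cite[Proposition 2.1]{BL}. A logarithmic correction of this kind appears in \cite{KM}. The theorem shows that these explicit solutions are extremal for every $n$, whatever the dynamics of the market. It also solves the discrete regime-switching system of \cite[Section 5.4]{BL}: in the notation used there, $U(n)=c_0^*y_n^{1-1/\alpha}$ and $W(n)=c_1^*y_n^{1-1/\alpha}$.
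\end{rem}

\begin{proof}
Let $y_n=y_n(\alpha_1)$. Since $p(y)\le p(y_n)(y_n/y)^{1/\alpha_1}$ for $y\le y_n$, \eqref{eq:yn} gives
\[
v(y_n)-v(y_{n-1})\le p(y_n).
\]
Suppose that $V(n-1)\ge v(y_{n-1})$, and let
\[
Y=v(y_n)-V(n)=\G\bigl[H(p(y_n))-H(P(n))\bigr].
\]
On $\{Y>0\}$ we have $P(n)\le v(y_n)-v(y_{n-1})\le p(y_n)$, so the integrand is nonpositive. Lemma~\ref{lem:tools}(i) gives $Y\le0$, and the lower bound follows by induction. For $y_n(\alpha_2)$ all the inequalities are reversed. If $\alpha_1=\alpha_2$, they are equalities.
\end{proof}

\section{Optimal Spreads and the Fluid Strategy}\label{sec:spread}

\begin{thm}\label{thm:spread}
Let $\beta$ be as in Theorem~\ref{thm:reg}. Put $\gamma=(1+\beta)/2$ and $e_n=n^{-1}\sum_{j=1}^nj^{-\gamma}$. Almost surely, for all $t<T$ and $n\ge1$,
\[
\Bigl|\frac{P_t(n)}{p_t(n)}-1\Bigr|+\Bigl|\frac{s_t^*(n)}{s_t^{(0)}(n)}-1\Bigr|\le Ce_n.
\]
In particular, the error is at most $C\log(1+n)/n$ if $K<9$. If $K\ge9$, it is at most $C_\gamma n^{-\gamma}$ for every $\gamma<\gamma_K$.
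\end{thm}

\begin{rem}
The first rate is sharp. For a single exponent $\alpha$, Theorem~\ref{thm:value} gives $s^*(n)/s^{(0)}(n)=(n/y_n)^{1/\alpha}=1+\frac{\log n}{2\alpha^2n}+O(1/n)$. The second exponent is shown to be sharp in Section~\ref{sec:sharp}.
\end{rem}

\begin{proof}
We construct barriers for the second equation in \eqref{eq:dp} by averaging $p$ over windows of width $\sqrt y$. Smoothing at this scale is classical for monotone schemes \cite{Kuz}. For large $y$, let
\[
\av f(y)=\frac12\int_{-1}^1f(y+z\sqrt y)\,dz.
\]
By \eqref{eq:hjb} and Fubini's theorem, $\av p(y)=\G\av g(y)$.

\emph{Step 1: consistency.} Fix $(t,\omega)$. Let $b=b_p(y)$, and let $a$ be the elasticity of $Q$ in \eqref{eq:basic}, evaluated at $p(y)$. By Assumption~\ref{ass}, this elasticity is Lipschitz in the logarithm of its argument. Theorem~\ref{thm:reg} therefore gives, for $|z|\le2$,
\begin{align*}
p(y+z\sqrt y)&=p(y)\bigl[1-bzy^{-1/2}+O(y^{-\gamma})\bigr],\\
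Q\bigl(p(y+z\sqrt y)\bigr)&=Q(p(y))\bigl[1+abzy^{-1/2}+O(y^{-\gamma})\bigr],\\
p'(y+z\sqrt y)&=p'(y)\bigl[1+O(y^{-\beta/2})\bigr].
\end{align*}
The last line implies that $y^{-1/2}\int_{-1}^1z\,p'(y+z\sqrt y)\,dz=O(y^{-\gamma})\,p'(y)$. Write $\doteq$ for equality up to a factor $1+O(y^{-\gamma})$. We obtain
\begin{equation}\label{eq:averages}
\av p(y)\doteq p(y),\qquad \av g(y)\doteq-Q(p(y))\,\av{p'}(y),\qquad \frac{d}{dy}\av p(y)\doteq\av{p'}(y).
\end{equation}

Now let $y-2\le w\le y$. The uniform laws on the windows around $w$ and $y$ differ by $O(y^{-1/2})$ in total variation. On both windows, $p'-p'(y)=O(y^{-\beta/2})p'(y)$. Hence $\av{p'}(w)\doteq\av{p'}(y)$. Also $Q(\av p(w))\doteq Q(p(y))$, because $\gamma\le1$. Thus $\frac{d}{dw}H(\av p(w))\doteq\av g(y)$. Integrating, we find constants $B$ and $Z\ge 1$ such that
\begin{equation}\label{eq:consistent}
\Bigl|\frac{H(\av p(y))-H(\av p(y-d))}{d\,\av g(y)}-1\Bigr|\le By^{-\gamma},\qquad y\ge Z,\quad0<d\le2.
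\end{equation}
Enlarge $Z$ so that $BZ^{-\gamma}\le1/2$.

\emph{Step 2: the upper barrier.} By Proposition~\ref{prop:hjb}, $P(k)\le C(Z/k)^{1/\alpha_2}p(Z)$ for $k\ge Z$. So there is a constant $k_0$ with $P(k_0)\le\av p(Z)$. Define
\[
z_{k_0}=Z,\qquad z_k=z_{k-1}+1-Bz_{k-1}^{-\gamma}\quad(k>k_0).
\]
By \eqref{eq:consistent}, $H(\av p(z_k))-H(\av p(z_{k-1}))\le\av g(z_k)$. Suppose that $P(k-1)\le\av p(z_{k-1})$, and let
\[
Y=P(k)-\av p(z_k)=\G\bigl[H(P(k))-H(P(k-1))-\av g(z_k)\bigr].
\]
As $H$ is decreasing, the integrand is nonpositive on $\{Y>0\}$. Lemma~\ref{lem:tools}(i) and induction give $P(k)\le\av p(z_k)$ for all $k\ge k_0$.

The increments of $z_k$ lie in $[1/2,1]$, so $z_k\asymp k$ and $|z_k-k|\le Cke_k$. Since $k^{-\gamma}\le e_k$, \eqref{eq:averages} yields $P(k)\le(1+Ce_k)p(k)$. For $k<k_0$ this follows from Proposition~\ref{prop:hjb}.

\emph{Step 3: the lower barrier.} Since $P(1)\ge cp(1)$, there is a constant $z_1\ge Z$ with $\av p(z_1)\le P(1)$. This time let $z_k=z_{k-1}+1+2Bz_{k-1}^{-\gamma}$. Now \eqref{eq:consistent} gives $H(\av p(z_k))-H(\av p(z_{k-1}))\ge\av g(z_k)$. The argument of Step 2, applied to $\av p(z_k)-P(k)$, gives $P(k)\ge\av p(z_k)\ge(1-Ce_k)p(k)$.

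Finally, $\log(R(q)/q)$ is $1$-Lipschitz in $\log q$, and $\log Q(z)$ is $\alpha_2$-Lipschitz in $\log z$. As $P(k)\asymp p(k)$, the estimate for the spreads follows.
\end{proof}

We can now bound the cost of ignoring fill risk.

\begin{thm}\label{thm:loss}
There is an integer $C$, depending only on $\alpha_1$, $\alpha_2$ and $L$, such that for all $n\ge1$,
\[
V(n)-J^{(0)}(n)\le C\,p_0(n),\qquad J^{(0)}(n)\ge\Bigl(1-\frac Cn\Bigr)V(n),\qquad J^{(0)}(n)\ge V\bigl((n-C)_+\bigr).
\]
\end{thm}

\begin{proof}
Take $\beta=K^{-1/2}$. Then $\gamma>1/2$, so $\sum_ke_k^2<\infty$. At inventory $k$ the fluid strategy uses $q=Q(p(k))$, and $R(q)=H(p(k))+qp(k)$. The integrand in \eqref{eq:regret} is therefore
\[
H(P(k))-H(p(k))-H'(p(k))\bigl(P(k)-p(k)\bigr).
\]
We have $H''(z)\le\alpha_2Q(z)/z$ and $P(k)\asymp p(k)$. Hence Theorem~\ref{thm:spread} gives
\begin{equation}\label{eq:quad}
V(n)-J^{(0)}(n)\le C\,\E\int_0^T1_{\{X_t>0\}}\,e_{X_t}^2\,q_t\,p_t(X_t)\,dt.
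\end{equation}

It remains to control the fluid marginal value along the discrete trajectory. For $k\ge2$, \eqref{eq:taylor} with $\xi=-1/k$ gives
\[
p(k-1)\le(1+C_1k^{-1-\beta})\bigl(p(k)+|p'(k)|\bigr).
\]
Define $d_0=0$ and $d_k=(1+C_1k^{-1-\beta})d_{k-1}+e_k^2$. This sequence is bounded. Apply Lemma~\ref{lem:tools}(ii) to $Y(k)=d_kp(k)$, $Y(0)=0$, and the fluid strategy. Since $g(k)=q|p'(k)|$, the integrand at inventory $k$ is
\[
q\bigl\{d_k\bigl(p(k)+|p'(k)|\bigr)-Y(k-1)\bigr\}\ge e_k^2\,q\,p(k).
\]
So the expectation in \eqref{eq:quad} is at most $d_np_0(n)$, which proves the first inequality. The other two follow from $p_0(n)\le CP_0(n)$, since $V(n)-V(n-j)\ge jP_0(n)$ for $0\le j\le n$.
\end{proof}

\begin{rem}
The order of the loss cannot be improved. Let $\alpha_1=\alpha_2$, and apply Lemma~\ref{lem:tools}(ii) to $Y(k)=p(k)$, $k\ge1$. As $p$ is convex, the integrand is nonpositive for $k\ge2$. Hence $p_0(n)\le2\,\E\int1_{\{X_t=1\}}q_tp_t(1)\,dt$. The ratio $P(1)/p(1)=y_1^{-1/\alpha_1}$ is a constant larger than $1$, so \eqref{eq:regret} gives $V(n)-J^{(0)}(n)\ge c\,p_0(n)$. This agrees with the i.i.d.\ computation in \cite[Theorem 4.4]{KM}.
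\end{rem}

\section{Regime Switching Order Book Shape}\label{sec:sharp}
The threshold $K=9$ already appears in a very simple market. Let $T=1$ and $r=0$. Let $\sigma$ be uniform on $(0,1)$, and let $(\mathcal E_t)$ be generated by $1_{\{\sigma\le t\}}$. Put $\alpha(t)=\alpha_1$ for $t\le\sigma$ and $\alpha(t)=\alpha_2$ for $t>\sigma$, and take
\begin{equation}\label{eq:example}
\Lambda_t(s)=n\Bigl(\frac{\alpha(t)}{\alpha(t)-1}\Bigr)^{\alpha(t)}s^{-\alpha(t)},\qquad\text{so that}\qquad Q_t(z)=nz^{-\alpha(t)}.
\end{equation}
Assumption~\ref{ass} holds with $L=0$. In the scaling of \cite{BL}, this is one fixed market with inventory $1$ and lot size $\Delta=1/n$.

\begin{thm}\label{thm:sharp}
Let $K>9$. In the market \eqref{eq:example},
\[
\frac{s_0^*(n)}{s_0^{(0)}(n)}-1=n^{-\gamma_K+o(1)}\qquad\text{as }n\to\infty.
\]
\end{thm}

\begin{rem}
The proof of Theorem~\ref{thm:spread} used the restriction $\beta(\sqrt K-1)<2$ only through \eqref{eq:taylor} and \eqref{eq:holder}. So for $K>9$, Theorem~\ref{thm:reg} fails for every $\beta>2/(\sqrt K-1)$. The example was suggested by the staircase laminates of elliptic regularity theory \cite{Faraco}.
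\end{rem}

\begin{proof}
The upper bound is Theorem~\ref{thm:spread}. For the lower bound, note that $v(x)\le x+\E\int_0^1H_t(1)\,dt$, with equality at $x=n$ for the strategy $q\equiv n$. Thus $p_0(n)=1$, and the ratio of the spreads is $P_0(n)$.

Put $\kappa=K^{-1/2}$ and $b=(\alpha_1\alpha_2)^{-1/2}$. Then $\alpha_1b=\kappa$, $1/\alpha_2=\kappa b$, and $2\gamma_K=(1+\kappa)/(1-\kappa)<2$. Fix $\nu\in(2\gamma_K,2)$. We show that $P_0(n)\ge1+cn^{-\nu/2}$ for large $n$. In this proof the constants may also depend on $\nu$.

\emph{Step 1: the equation before the switch.} Use the variables $m=n(1-t)$ and $x=k/m$. After the switch the book has a single exponent, and $y_k\le k$. So by Theorem~\ref{thm:value}, the marginal value of the $k$-th lot is then at least $x^{-1/\alpha_2}$. Before the switch it is a deterministic function $P(k,m)$. Let $\hat H(z)=z^{1-\alpha_1}/(\alpha_1-1)$, and define
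\[
\NN W(k):=m\bigl[\hat H(W(k))-\hat H(W(k-1))-\partial_mW(k)\bigr]+x^{-1/\alpha_2}-W(k).
\]
Here $\partial_m$ is taken at fixed $k$, and $\hat H(W(0))=0$. The hazard rate of $\sigma$ is $n/m$, so \eqref{eq:dp} gives $\NN P\le0$ for $0<m\le n$.

Suppose that $W>0$ satisfies $\NN W\ge0$, and that $W(k,m)\to0$ as $m\to0$ for each $k$. Then $W\le P$. Indeed, if this holds at $k-1$, then $\partial_m(W-P)(k)\le0$ wherever $W(k)>P(k)$, and we conclude by induction. We now construct such a $W$.

\emph{Step 2: a first subsolution.} Let $\psi=x^{-b}$ and $\phi(x)=\hat H(\psi)=x^{\kappa-b}/(\alpha_1-1)$. With $z=x^{1-\kappa}$, a direct computation gives
\[
\NN\psi=\Bigl\{m\bigl[\phi(x)-\phi(x-1/m)\bigr]-\phi'(x)\Bigr\}+x^{-b}\bigl\{bz^{-1}+z^b-1-b\bigr\}.
\]
The first term is positive, because $0<\kappa-b<1$ makes $\phi$ strictly concave. The second is nonnegative by the arithmetic-geometric mean inequality. It vanishes only at $z=1$, where its second derivative is positive. Thus $\NN\psi\ge0$ everywhere, and with $\xi=x-1$,
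\begin{equation}\label{eq:strict}
\NN\psi\ge c\,(\xi^2+1/m)\qquad\text{if }[x-1/m,x]\subset[1/2,3/2].
\end{equation}

\emph{Step 3: a singular correction.} Let $\delta=(\nu-1)/4$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For small $\eta>0$ and $\eps\in(0,1]$, define
\[
S=\xi^2+\delta/m,\qquad F(x,m)=S^{\nu/2}\chi(S/\eta),\qquad W=\psi+\eps F.
\]
Note that $F=0$ for small $m$, so $W(k,m)\to0$ as $m\to0$.

First consider a point with $S\le\eta$. There $1/m\le S/\delta$. If $\eta$ is small, $S$ varies by a factor of at most $2$ on $[x-1/m,x]$. On this interval $F=S^{\nu/2}$, and $|\partial_x^jF|\le CS^{(\nu-j)/2}$ for $j\le3$. We have
\[
\hat H(\psi+\eps F)-\hat H(\psi)=-\eps x^\kappa F+\eps^2F^2G(x,\eps F)
\]
with $G$ smooth. The second term contributes $O(\eps^2S^{\nu-1/2})$ to $\NN W$. For the first, Taylor's formula gives
\[
m\bigl[(x^\kappa F)(x)-(x^\kappa F)(x-1/m)\bigr]=x^\kappa F_x+\kappa F-\frac{F_{xx}}{2m}+O(S^{(\nu+1)/2}).
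\]
Also $-m\partial_mF=xF_x-mF_m$, where $F_m$ is taken at fixed $x$. Since $x-x^\kappa=(1-\kappa)\xi+O(\xi^2)$,
\begin{equation}\label{eq:linearized}
\frac{\NN W-\NN\psi}{\eps}=(1-\kappa)\xi F_x-(1+\kappa)F+\frac{F_{xx}}{2m}-mF_m+O\bigl(S^{(\nu+1)/2}+S^{\nu-1/2}\bigr).
\end{equation}
Here $\xi F_x=\nu\xi^2S^{\nu/2-1}$, $F_{xx}\ge\nu(\nu-1)S^{\nu/2-1}$ and $F_m\le0$. The four explicit terms therefore sum to at least
\[
S^{\nu/2-1}\Bigl\{\bigl[\nu(1-\kappa)-(1+\kappa)\bigr]\xi^2+\Bigl[\frac{\nu(\nu-1)}2-(1+\kappa)\delta\Bigr]\frac1m\Bigr\}\ge cS^{\nu/2}.
\]
Both square brackets are positive, by the choice of $\nu$ and $\delta$. Since $\nu>1$, the error in \eqref{eq:linearized} is $o(S^{\nu/2})$ as $S\to0$. So we can fix $\eta$, independently of $\eps$, such that $\NN W\ge0$ wherever $S\le\eta$. We also require that $\sqrt{3\eta}+3\eta/\delta\le1/2$.

Next consider a point with $S>\eta$. If $S>3\eta$ at both $x$ and $x-1/m$, then $\NN W=\NN\psi\ge0$. Otherwise $[x-1/m,x]\subset[1/2,3/2]$, and \eqref{eq:strict} gives $\NN\psi\ge c\eta$. The functions $F$, $F_x$ and $mF_m$ are bounded, so $|\NN W-\NN\psi|\le C\eps$ at such points. Hence $\NN W\ge0$ everywhere once $\eps$ is small.

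By Step 1, $P_0(n)=P(n,n)\ge W(n,n)=1+\eps(\delta/n)^{\nu/2}$ for $n\ge\delta/\eta$. Since $\nu\in(2\gamma_K,2)$ was arbitrary, the proof is complete.
\end{proof}

\section{Discussion and Further Extensions}\label{sec:disc}

\subsection{The Size of Fill Risk}
Two costs should be distinguished. By Theorem~\ref{thm:value}, being exposed to fill risk costs between $\frac{\log n}{2\alpha_2}$ and $\frac{\log n}{2\alpha_1}$ lots, up to a constant, and no strategy avoids this. By Theorem~\ref{thm:loss}, ignoring fill risk when computing the quotes costs only a constant more. The empirical range $\alpha\in[1.5,3]$ quoted in \cite{BL} corresponds to $K=2$. In that range the fluid spreads themselves are accurate to order $\log n/n$.

\subsection{Other Order Books}
The exponential book of \cite[Section 4]{BL} violates Assumption~\ref{ass}, because its marginal revenue vanishes at a finite intensity. We do not know whether the loss of the fluid strategy is uniformly bounded there under arbitrary liquidity dynamics. Risk aversion, several assets, and exchanges with different lot sizes are also outside our results. For several assets, a replacement would be needed for the comparison of marginal values used in Section~\ref{sec:spread}. Finally, for $K\ge9$ we have determined the exponent of the worst-case error in the spreads, but not possible logarithmic factors.

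\end{document}
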